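# An elementary proof of Choi's theorem on posterior convergence in mixtures of regressions

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture of regressions describes a heterogeneous response by averaging simple regression models. A theorem of Choi (2008) gives strong consistency and an almost sure Hellinger rate for the posterior in such a model. It assumes a bracketing bound for the kernel, independent normal priors on the slopes, and enough prior mass near the true density. We give a short, self-contained proof, with distances averaged over the design. The proof rounds the mixing distribution and applies Walker's square-root argument, and it needs no sieve, test or empirical process inequality. The prior on the number of components is arbitrary. Under the same assumptions, the term $n^{-1/6}(\log n)^{(1+\delta)/6}$ in the rate improves to $n^{-\gamma}$ for every $\gamma<1/4$.

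## 1 Introduction

Mixtures build flexible families of distributions from a single parametric kernel. When the kernel is a regression model, they allow the effect of a covariate to differ between unobserved groups. A Bayesian analysis places a prior on the number of groups, their weights and their slopes. One then asks whether the posterior concentrates at the true conditional density, and how quickly.

Consistency was studied by Viele and Tong [9] for normal regressions and by Ge and Jiang [3] for logistic regressions. Choi [2, Theorem 2.1] treated a general kernel and added a rate. The proof in [2] applies the theorems of Shen and Wasserman [8], which rest on the likelihood ratio inequality that Wong and Shen [12] proved by chaining. It also uses the entropy calculations of Genovese and Wasserman [4] for a mixture sieve. The complement of the sieve must have exponentially small prior mass. This calls for a tail condition on the number of components, although the theorem states none.

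The work closest to ours is that of Walker [10] and Walker, Lijoi and Prünster [11], extended to non-identically distributed data by Xing [13]. These authors control the posterior by summing square roots of prior probabilities. For normal mixtures, [11] bounds that sum through separate entropy estimates and obtains a rate in probability. The almost sure rates in [13] and [7, Theorem 2] use more demanding neighborhoods of the truth than those in [2]. Recently, Bariletto and Walker [1] removed several prior restrictions from consistency theorems for Gaussian location mixtures by a different method.

We keep Walker's argument and add two observations. First, disjoint sets of slopes can receive mass only from different atoms, and the atoms are independent. After rounding, the sum of square roots is therefore bounded by an explicit product that does not involve the number of components. This one calculation replaces the sieve, its entropy and its remainder. Second, Kolmogorov's maximal inequality makes the usual bound on the posterior denominator hold almost surely, with no further moment assumption.

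Section 2 states and proves the theorem. Section 3 checks the assumption on the kernel for logistic, Poisson and normal regressions. Section 4 comments on the assumptions.

## 2 Bayesian Mixtures of Regressions

### 2.1 Notation

Let $(X_i,Y_i)$, $i\ge1$, be independent. The covariate $X_i\in[0,1]$ has law $Q_i$, which is a point mass for the fixed design of [2]. Given $X_i=x$, the response has density $f_0(\cdot|x)$ with respect to a $\sigma$-finite measure $\mu$. We write $P_0$ and $E_0$ for probability and expectation under this law.

Let $H_\beta(y|x)$ be a density in $y$, jointly measurable in $(y,x,\beta)$. The model consists of the densities
$$
f_F=\int H_\beta\,dF(\beta),\qquad F=\sum_{v=1}^k p_v\delta_{\beta_v},\qquad k\ge1 .
$$
The prior on $F$ is $\Pi=\sum_k a_k\Pi_k$, where $\Pi_k$ is a prior on mixtures with $k$ components and $(a_k)$ is any probability vector. Put
$$
R_n(F)=\prod_{i=1}^n\frac{f_F(Y_i|X_i)}{f_0(Y_i|X_i)},\qquad I_n(A)=\int_A R_n\,d\Pi,\qquad D_n=\int R_n\,d\Pi .
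$$
The posterior probability of $A$ is $\Pi(A\mid Z^n)=I_n(A)/D_n$, where $Z^n$ denotes the first $n$ observations.

For nonnegative functions $f,g$, define
$$
h_i^2(f,g)=\iint(\sqrt f-\sqrt g)^2\,d\mu\,dQ_i,\qquad d_n^2(f,g)=\frac1n\sum_{i=1}^n h_i^2(f,g).
$$
With $\lambda_i(F)=\log\{f_0(Y_i|X_i)/f_F(Y_i|X_i)\}$, the Kullback–Leibler neighborhoods are
$$
S_n(t)=\Big\{F:\ \sum_{i=1}^nE_0\lambda_i(F)<nt,\quad \sum_{i=1}^n\operatorname{Var}_0\lambda_i(F)<nt\Big\}.
$$
The dependence of these quantities on the covariate is left implicit in [2]. We use the standard average over the design, as in [7]. When the $Q_i$ coincide, $d_n$ is the usual Hellinger distance, and neither $d_n$ nor $S_n(t)$ depends on $n$.

For $0\le l\le u$, the bracket $[l,u]$ consists of the functions $f$ of $(x,y)$ with $l\le f\le u$ almost everywhere for each $Q_i\otimes\mu$, $i\le n$. Its width is $d_n(l,u)$. The least number of brackets of width at most $\eta$ that cover a set $\mathcal M$ is $N_{[\,]}(\eta,\mathcal M,d_n)$.

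### 2.2 The convergence theorem

**Assumption (i)** The true density is $f_0=\int H_\beta\,dF_0(\beta)$ for some distribution $F_0$.

**Assumption (ii)** Let $\mathcal M_m=\{H_\beta:|\beta|\le m\}$. There is $b_1>0$ such that, for all integers $m,n\ge1$ and all $0<\eta<1$,
$$
N_{[\,]}(\eta,\mathcal M_m,d_n)\le e^{b_1m}\eta^{-2}.
$$

**Assumption (iii)** Under $\Pi_k$, the slopes are independent $N(0,\tau^2)$ variables, independent of the weights.

These compare with the assumptions of [2] as follows.

1. Assumption (i) serves to verify prior mass conditions. Our proof does not use it.
2. The bound in [2] is $b_1m\eta^{-2}$, which implies (ii).
3. The weights are Dirichlet in [2], whereas here their law is arbitrary. Normality is used only through $\Pr(|\beta_v|\ge z)\le2e^{-z^2/(2\tau^2)}$. The normal laws may therefore also be conditioned on intervals $[-m_k,m_k]$.

**Theorem 2.1** *Suppose that (ii) and (iii) hold. Let $r_n=(\log n)^{(1+\delta)/6}n^{-1/6}$ with $\delta>0$. More generally, let $r_n$ be any sequence with $r_n\ge n^{-\gamma}$ for some $\gamma<1/4$ and all large $n$.*

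*(a) Suppose that, for a positive sequence $t_n$ and constants $b,c>0$,*
$$
\Pi\{S_n(t_n)\}\ge b\,e^{-cnt_n}\quad\text{for all large }n. \tag{1}
$$
*Put $\varepsilon_n=\max\{r_n,t_n^{1/2}\}$. Then, for every $M>\sqrt{4c+12}$,*
$$
\Pi\{F:d_n(f_0,f_F)\ge M\varepsilon_n\mid Z^n\}\to0\qquad P_0\text{-almost surely}.
$$

*(b) Suppose that $\liminf_n\Pi\{S_n(t)\}>0$ for every $t>0$. Then, for every $\varepsilon>0$,*
$$
\Pi\{F:d_n(f_0,f_F)\ge\varepsilon\mid Z^n\}\to0\qquad P_0\text{-almost surely}.
$$

In [2], the prior mass conditions are imposed on those members of the neighborhood that have a prescribed number $N_n$ of components. These form a subset, so the conditions there imply ours. The same holds if second moments replace variances.

When the $Q_i$ coincide, the hypothesis of (b) says simply that every neighborhood has positive prior probability. For any fixed design, it follows from positivity of the neighborhoods defined uniformly in $x$. The sequences $k_n$ and $m_{k_n}$ in the statement of [2] only specify the sieve and are not needed.

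### 2.3 Proof of the theorem

The first lemma divides the entire model into narrow brackets. It is the only place where (ii) and (iii) are used.

**Lemma 2.1** *Assume (ii) and (iii), and let $\kappa>1/2$. There is a constant $C$ such that, for each $n\ge2$, the finitely supported mixing distributions have a countable measurable partition $\{A_\nu\}$ with the following properties. The densities from each $A_\nu$ lie in one bracket of squared width at most $Cn^{-1/2}$, and*
$$
\sum_\nu\Pi(A_\nu)^{1/2}\le\exp(Cn^\kappa).
$$

**Proof** Apply (ii) with $\eta=n^{-1/4}$. Assign each slope in the layer $m-1\le|\beta|<m$ to the first bracket for $\mathcal M_m$ that contains $H_\beta$. This splits the layer into at most $e^{b_1m}\sqrt n$ nonempty cells, which are Borel by Tonelli's theorem. List the cells of all layers as $B_1,B_2,\dots$, with brackets $[l_j,u_j]$.

For a cell $B_j$ in layer $m$, put $g_j=2e^{-(m-1)^2/(2\tau^2)}$. A slope falls in $B_j$ with prior probability at most $g_j$. For every $\alpha>0$,
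$$
\sum_jg_j^\alpha\le\sqrt n\sum_{m\ge1}2^\alpha e^{b_1m-\alpha(m-1)^2/(2\tau^2)}=C_\alpha\sqrt n,\qquad C_\alpha<\infty. \tag{2}
$$

Round the mass of $B_j$ down to a multiple of $q_j=g_j^{1/4}/n$. The classes are the nonempty sets
$$
A_\nu=\{F:\lfloor F(B_j)/q_j\rfloor=\nu_j\text{ for all }j\}.
$$
Each such $\nu$ has finitely many nonzero entries, and $\sum_j\nu_jq_j\le1$. For $F\in A_\nu$, the density $f_F$ lies between
$$
L=\sum_j\nu_jq_jl_j\qquad\text{and}\qquad U=\sum_j\nu_jq_ju_j+\sum_jq_ju_j .
$$
The triangle inequality in $\ell^2$ gives, pointwise,
$$
(\sqrt U-\sqrt L)^2\le\sum_j\nu_jq_j(\sqrt{u_j}-\sqrt{l_j})^2+\sum_jq_ju_j .
$$
Since $l_j$ lies below a density, $d_n(0,u_j)\le1+\eta\le2$. Integrating and using (2),
$$
d_n^2(L,U)\le n^{-1/2}+4\sum_jq_j\le(1+4C_{1/4})\,n^{-1/2}.
$$

It remains to bound the prior probabilities. For a finite set $J$ of indices,
$$
\prod_{j\in J}F(B_j)=\sum_{v:J\to\{1,\dots,k\}}\ \prod_{j\in J}p_{v(j)}\mathbf 1\{\beta_{v(j)}\in B_j\}.
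$$
The cells are disjoint, so only injective maps $v$ contribute. Given $k$ and the weights, the slopes in each such term are independent. As the weights sum to one,
$$
\int\prod_{j\in J}F(B_j)\,d\Pi(F)\le\prod_{j\in J}g_j. \tag{3}
$$
Take $J=\{j:\nu_j\ge1\}$. On $A_\nu$ we have $F(B_j)\ge q_j$ for $j\in J$, so Markov's inequality gives $\Pi(A_\nu)\le\prod_{j\in J}(g_j/q_j)$. A nonzero $\nu_j$ has at most $1/q_j$ possible values. Hence
$$
\sum_\nu\Pi(A_\nu)^{1/2}\le\sum_{J\text{ finite}}\ \prod_{j\in J}q_j^{-3/2}g_j^{1/2}=\prod_j\big(1+n^{3/2}g_j^{1/8}\big).
$$
For $0<\alpha\le1$ and $z\ge0$, we have $\alpha\log(1+z)\le\log(1+z^\alpha)\le z^\alpha$. By (2), the logarithm of the product is thus at most $\alpha^{-1}C_{\alpha/8}\,n^{(1+3\alpha)/2}$. Choose $\alpha$ so small that $(1+3\alpha)/2\le\kappa$. ∎

The next lemma is Walker's predictive argument ([10]; see also [11, Proposition 1] and [13]), written for brackets.

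**Lemma 2.2** *Suppose that the densities from a measurable set $A$ lie in $[L,U]$, and let $f$ be one of them. Then*
$$
E_0I_n(A)^{1/2}\le\Pi(A)^{1/2}\exp\Big\{-\frac n4d_n^2(f_0,f)+\frac n2d_n^2(L,U)\Big\}.
$$

**Proof** Write $I_i=I_i(A)$, with $I_0=\Pi(A)$. Each $I_i$ is finite almost surely because $E_0I_i\le1$. If $I_{i-1}=0$, then $I_i=0$. Otherwise put
$$
\hat f=I_{i-1}^{-1}\int_Af_FR_{i-1}(F)\,d\Pi(F).
$$
This conditional density is determined by $Z^{i-1}$, and $I_i=I_{i-1}\hat f(Y_i|X_i)/f_0(Y_i|X_i)$. Therefore
$$
E_0\big(I_i^{1/2}\mid Z^{i-1}\big)=I_{i-1}^{1/2}\iint(\hat ff_0)^{1/2}\,d\mu\,dQ_i=I_{i-1}^{1/2}\big\{1-\tfrac12h_i^2(f_0,\hat f)\big\}.
$$
Being an average of members of $[L,U]$, the density $\hat f$ also lies in $[L,U]$. Hence $h_i^2(f_0,f)\le2h_i^2(f_0,\hat f)+2h_i^2(L,U)$. The factor in braces is then at most the nonrandom number $\exp\{-\frac14h_i^2(f_0,f)+\frac12h_i^2(L,U)\}$. Iterate over $i=n,\dots,1$. ∎

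For the denominator, we combine the Jensen argument of [6, Lemma 8.1] with the dyadic blocking familiar from the strong law of large numbers. We use Kolmogorov's inequality: for independent, centered, square integrable $\xi_i$ and $z>0$,
$$
\Pr\Big(\max_{n\le N}\Big|\sum_{i\le n}\xi_i\Big|\ge z\Big)\le z^{-2}\sum_{i\le N}\operatorname{Var}\xi_i .
$$

**Lemma 2.3** *Assume (1), and let $s_n\ge nt_n$ with $s_n\to\infty$. Then, almost surely, $D_n\ge b\,e^{-(2c+4)s_n}$ for all large $n$.*

**Proof** For large $j$, let $n_j$ be the largest $n$ with $s_n\le2^j$, and let $S=S_{n_j}(t_{n_j})$. Since $n_j\to\infty$, (1) gives $\Pi(S)\ge be^{-c2^j}$ for large $j$. Put
$$
W_i=\int\lambda_i(F)\,d\Pi(F\mid S),\qquad i\le n_j .
$$
On $S$, the mean and variance of each $\lambda_i(F)$ lie in $[0,2^j]$, so Fubini's theorem applies. The $W_i$ are independent, and their means are nonnegative with sum at most $2^j$. By Jensen's inequality, their variances also sum to at most $2^j$. Thus
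$$
P_0\Big(\max_{n\le n_j}\sum_{i\le n}W_i>2\cdot2^j\Big)\le2^{-j}.
$$
By the Borel–Cantelli lemma, almost surely this event occurs for only finitely many $j$. For every other large $j$, Jensen's inequality gives
$$
D_n\ge\Pi(S)\exp\Big(-\sum_{i\le n}W_i\Big)\ge b\,e^{-(c+2)2^j}\qquad\text{for all }n\le n_j .
$$
Given a large $n$, choose $j$ with $2^{j-1}<s_n\le2^j$. Then $n\le n_j$ and $2^j<2s_n$. ∎

**Proof of Theorem 2.1** (a) Put $s_n=n\varepsilon_n^2$ and $T_n=\{F:d_n(f_0,f_F)\ge M\varepsilon_n\}$. For large $n$ we have $s_n\ge n^{1-2\gamma}$. Fix $\kappa$ with $1/2<\kappa<1-2\gamma$.

Take the partition of Lemma 2.1 and apply Lemma 2.2 to each nonempty $A_\nu\cap T_n$. This gives
$$
E_0I_n(T_n)^{1/2}\le\sum_\nu E_0I_n(A_\nu\cap T_n)^{1/2}\le\exp\big(-M^2s_n/4+2Cn^\kappa\big).
$$
By Markov's inequality,
$$
P_0\big\{I_n(T_n)>e^{-(M^2/2-2)s_n}\big\}\le\exp(-s_n+2Cn^\kappa),
$$
which is summable in $n$. The Borel–Cantelli lemma and Lemma 2.3 now show that, almost surely, for all large $n$,
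$$
\Pi(T_n\mid Z^n)\le b^{-1}\exp\big\{-(M^2/2-2c-6)s_n\big\}.
$$
The right side tends to zero when $M^2>4c+12$.

(b) The constant sequence $t_n=\varepsilon^2/25$ satisfies (1) with $c=2$ and some $b>0$. Apply (a) with $M=5$ and $r_n=n^{-1/5}$, so that $M\varepsilon_n=\varepsilon$ for large $n$. ∎

## 3 Convergence of the Posterior in Three Models

We now check (ii) for the three kernels considered in [2]. One calculation serves for all of them.

**Lemma 3.1** *Suppose that $H_\beta(y|x)$ is continuously differentiable in $\beta$, and that $\int|\partial_\beta H_\beta(y|x)|\,d\mu(y)\le\Lambda_m$ for $x\in[0,1]$ and $|\beta|\le m$. Then, for every design,*
$$
N_{[\,]}(\eta,\mathcal M_m,d_n)\le1+2m\Lambda_m\eta^{-2}.
$$
*In particular, (ii) holds if $\Lambda_m$ grows at most exponentially.*

**Proof** Divide $[-m,m]$ into $1+\lfloor2m\Lambda_m\eta^{-2}\rfloor$ equal intervals. For one such interval $B$, let $l=\inf_{\beta\in B}H_\beta$ and $u=\sup_{\beta\in B}H_\beta$. Then
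$$
(\sqrt u-\sqrt l)^2\le u-l\le\int_B|\partial_\beta H_\beta|\,d\beta,
$$
so $d_n^2(l,u)\le|B|\Lambda_m\le\eta^2$. ∎

### 3.1 Logistic regressions

With success probability $\pi=e^{\beta x}/(1+e^{\beta x})$, we have $\partial_\beta H_\beta=x(y-\pi)H_\beta$. A mean absolute deviation is at most the standard deviation, so we may take $\Lambda_m=1/2$.

### 3.2 Poisson regressions

With mean $e^{\beta x}$, we have $\partial_\beta H_\beta=x(y-e^{\beta x})H_\beta$, and we may take $\Lambda_m=e^{m/2}$. Because (ii) allows exponential growth, the logarithmic link needs no separate argument.

### 3.3 Normal regressions

With mean $\beta x$ and known variance $\sigma^2$, we have $\partial_\beta H_\beta=\sigma^{-2}x(y-\beta x)H_\beta$, and we may take $\Lambda_m=1/\sigma$.

Theorem 2.1 therefore applies to all three models under (iii) and the prior mass condition of the relevant part.

## 4 Concluding Remarks

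The number of components and the law of the weights disappear from the proof at inequality (3). They affect our bound only through the prior mass condition. That condition remains a hypothesis, as it is in Choi's theorem. We have not computed $t_n$ for particular priors, and we do not claim that the exponent $1/4$ is optimal.

Our brackets are functions of both $x$ and $y$, measured in the same distance as the conclusion. Bracketing separately at each $x$ would not suffice, as the following example shows. Take $x_i=2^{-i}$, $a_k=2^{-k}$, and a binary response with success probability $\psi(\beta x)$. For $\beta\in[1,2)$, let $\psi(2^{-i}\beta)$ be $1/4$ or $3/4$ according to the $i$th binary digit of $\beta-1$. Let $\psi=1/2$ outside $(0,1)$, and let the true slope be $0$.

At each $x$ there are at most three kernels, and $f_0$ itself has positive prior mass. However, $\int_1^2R_n(\delta_\beta)\,d\beta=1$ for all $n$, while the nonnegative martingale $D_n$ is almost surely bounded. The posterior mass of $\{\delta_\beta:1\le\beta<2\}$ thus stays away from zero, although these models lie at a fixed positive distance from $f_0$.
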